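\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm,natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\PI}{{\rm PI}}
\newcommand{\bbmd}{\mathbbm{d}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\Ad}{A^{\bbmd}}
\newcommand{\Wd}{W^{\bbmd}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}

\title{Influence Functions for Modified Treatment Policy Bounds:\\
A Proof by a Secant Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A modified treatment policy can move continuous exposures to values that the data do not support. Koo, Stuart, Rudolph and Miles (2026) bound the policy mean in this situation under a Lipschitz restriction, and their main theorem gives the influence functions of the bound endpoints. Their proof computes two densities by Jacobian formulas and then differentiates the outcome regression, assuming that derivatives and integrals can be interchanged. We give a simpler proof from an exact identity. For two laws with bounded likelihood ratios, the estimating function that combines the regression of the first with the density ratio of the second is unbiased under both. The difference quotient of an endpoint is therefore an inner product, whose limit follows by dominated convergence. This argument computes no Jacobian, differentiates no nuisance function, and reaches every square-integrable score without the interchange assumption. A three-line check covers any further submodel admitted by that assumption. We also give short proofs of asymptotic normality, under fewer conditions, and of efficiency in the Lipschitz model.
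\end{abstract}

\section{Introduction}

Studies of exposure mixtures often ask how the mean outcome would respond if each person's exposures were lowered. A modified treatment policy (MTP) formalizes such a change as a known function of the observed treatment and covariates \citep{diaz2012,haneuse2013}. When exposures are strongly correlated, the policy may produce combinations that are rare or absent in the population, and its mean outcome is then poorly identified or not identified.

\citet{koo2026} respond with bounds. They fix a region of adequate positivity, assign to each policy value outside it an anchor inside it, and use a Lipschitz restriction to control the difference between the two conditional means. Their Theorem~1 gives the influence functions of the resulting endpoints. Their estimators, the asymptotic normality in their Theorem~2, and the efficiency result in their Proposition~2 all rest on it.

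The original proof obtains the density of the policy values by a cellwise change of variables and that of the anchors by the area formula. It then splits the score, differentiates the outcome regression, and applies the product rule under the integral sign. The validity of these last operations is a hypothesis of the theorem. We show that the influence functions can be established without any of these steps.

\subsection{Results and Contributions}

The uncentered influence function $\Psi(Q,\rho)$ of an endpoint $\PI$ involves the outcome regression $Q$ and a density ratio $\rho$. Suppose that the law $P$ is perturbed to $dP_t=(1+ts_t)\,dP$, with density ratio $\rho_t$. The function $\Psi(Q,\rho_t)$ is unbiased under $P$, because its regression is correct there. It is also unbiased under $P_t$, because its density ratio is correct there. Subtraction gives the \emph{secant identity}
\begin{equation}\label{eq: secant}
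\frac{\PI(P_t)-\PI(P)}{t}=\E\left[\Psi(Q,\rho_t)\,s_t\right].
\end{equation}
There is no remainder, so passing to the limit requires only that $\rho_t$ converge, at no particular rate. A dominating function is available because bounds on $dP_t/dP$ carry over to $\rho_t/\rho$.

The article makes two contributions:
\begin{itemize}
\item[(1)] We prove Theorem~1 of \citet{koo2026} in full (Theorem~\ref{thm: IF}). Identity \eqref{eq: secant} gives the pathwise derivative in every score direction without their interchange assumption. Their piecewise bi-Lipschitz condition on the anchor map is not needed at all.
\item[(2)] We recover their Theorem~2 without moments of order $2+\delta$ (Theorem~\ref{thm: normal}), and their Proposition~2 by a short orthogonality argument in place of a five-step approximation (Proposition~\ref{prop: eff}).
\end{itemize}
The proofs, collected in Supplementary Material~\ref{sec: proofs}, invoke no result of \citet{koo2026} and no general theorem for computing influence functions.

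\subsection{Related Work}

\noindent\textbf{Linear functionals of a regression.}
The form of $\Psi$, a plug-in term plus a weighted residual, goes back to \citet{newey1994}; see also \citet{hirshberg2021} and, for MTPs, \citet{diaz2023}. \citet[Proposition~3 and Example~9]{rotnitzky2021} cover policy effects when $Q$ and $\rho$ are square integrable. Neither condition is assumed in the theorem considered here. \citet{balkus2026} give a brief derivation for bounded linear functionals by contaminating $P$ with a point mass. That calculation finds the formula, but for continuous treatments it uses a Dirac-valued derivative of $Q$ and paths that have no score.

\noindent\textbf{From double robustness to differentiability.}
Each of the two unbiasedness statements behind \eqref{eq: secant} is ordinary double robustness, and \eqref{eq: secant} is a rearrangement of the usual von Mises expansion with product remainder \citep{kennedy2024}. The closest argument we know is the proof of Proposition~1 in \citet{rotnitzky2021}, which uses exact unbiasedness while one nuisance moves at a time and then adds the partial derivatives. \citet{chen2026} derive pathwise differentiability from Neyman orthogonality, assuming differentiable nuisance paths, a bounded estimating function, and a Hellinger--Lipschitz target. \citet{vanderlaan2024} use a chain rule through the regression. The step we add is to use a single function at both laws and to dominate $\rho_t$ by a multiple of $\rho$. This removes all nuisance derivatives and leaves $\Psi\in L_2(P)$ as the only second-moment condition.

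\noindent\textbf{Ideas retained from earlier proofs.}
From \citet{koo2026} we keep the merging of the inside and outside portions into one map with one ratio, the conditioning that makes both summands of $\Psi$ square integrable, and the two families of scores in the efficiency proof. The short check of part (ii) of Theorem~\ref{thm: IF} is also theirs. The proof of Theorem~\ref{thm: normal} follows the standard cross-fitting scheme \citep{chernozhukov2018,kennedy2024}.

\section{Modified Treatment Policies: Setting and Bounds}\label{sec: setting}

We observe $n$ independent copies of $O=(Y,A,X)\sim P$, with an integrable outcome $Y$, a vector $A$ of continuous treatments, and covariates $X=(X_C,X_D)$ having a continuous and a discrete part. Put $C=(A,X_C)\in\mathbb R^p$ and $W=(A,X)$, and write a value of $W$ as $w=(a,x)=(c,d)$. A policy $\bbmd$ produces $\Ad=\bbmd(A,X)$ and $\Wd=(\Ad,X)$. With $Y(a)$ denoting the potential outcome, let
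\[
\theta^{\bbmd}=\E[Y(\Ad)],\qquad \mu(a,x)=\E[Y(a)\mid X=x],\qquad Q(w)=\E[Y\mid W=w].
\]

The region of adequate positivity is $\calH=\bigcup_d\calH(d)\times\{d\}$, where $\calH(d)$ is a nonempty closed convex subset of the support of $C$ given $X_D=d$. An anchor map $g$ is a measurable map that sends each policy value outside $\calH$ to a point of $\calH$ in the same stratum. Distances within a stratum are measured in a weighted Euclidean norm $\|\cdot\|_V$, and $L(d)\geq0$ is a sensitivity parameter. All of $\bbmd$, $\calH$, $g$, $V$ and $L$ are fixed. Define
\[
Z=\begin{cases}\Wd,&\Wd\in\calH,\\ g(\Wd),&\Wd\notin\calH,\end{cases}
\qquad D=L(X_D)\,\|\Wd-Z\|_V .
\]
These are known functions of $W$, and the endpoints in equation~(9) of \citet{koo2026} are
\begin{equation}\label{eq: PI}
\PI_{l,u}(P)=\E\left[Q(Z)\mp D\right].
\end{equation}
The first assumption gives them their causal meaning.

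\begin{Assumption}[Causal and Lipschitz conditions]\label{assump: causal}
(i) Almost surely, $\mu(W)=Q(W)$ and $\E[Y(\Ad)\mid W]=\mu(\Wd)$. (ii) For all $d$, $c\in\mathbb R^p$ and $c'\in\calH(d)$, $|\mu(c,d)-\mu(c',d)|\leq L(d)\|c-c'\|_V$. (iii) $Y(\Ad)$ and $D$ are integrable.
\end{Assumption}

Taking $\mu$ as the version of $Q$, we have $|\mu(\Wd)-Q(Z)|\leq D$, and so $\PI_l\leq\theta^{\bbmd}\leq\PI_u$. The second assumption is the one used for differentiability.

\begin{Assumption}[Densities]\label{assump: dens}
(i) Given $X_D=d$, $C$ has a Lebesgue density $f(c\mid d)$ that is positive almost everywhere on $\calH(d)$. (ii) For each $x$, the law of $A$ given $X=x$ is carried by finitely many open cells, on each of which $\bbmd(\cdot,x)$ is a $C^1$ diffeomorphism onto an open set. (iii) Given $X_D=d$, the law of $g(\Wd)$ on the event $\{\Wd\notin\calH\}$ has a subprobability density $f^g(c\mid d)$.
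\end{Assumption}

Part (i) is the standing density condition of Section~4 of \citet{koo2026}. Parts (ii) and (iii) are their Assumptions~5 and~6(ii). We do not impose their Assumption~6(i), the piecewise bi-Lipschitz condition.

\section{Pathwise Differentiability and Its Consequences}

We first express the law of $Z$ as a reweighting of the law of $W$. We then state the influence-function theorem, followed by the results on estimation and efficiency.

\subsection{The density ratio}

Let $f(a\mid x)$ be the conditional density of $A$. Ratios are set to zero where their denominators vanish.

\begin{Lemma}[Reweighting]\label{lem: reweight}
Under Assumption~\ref{assump: dens}, $\Ad$ has a conditional density $f^{\bbmd}(a\mid x)$. Let
\[
r^{\rm in}(w)=\frac{f^{\bbmd}(a\mid x)}{f(a\mid x)},\qquad
r^g(w)=\frac{f^g(c\mid d)}{f(c\mid d)},\qquad
\rho(w)=\{r^{\rm in}(w)+r^g(w)\}\,\I(w\in\calH).
\]
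Then, for every measurable $h$ such that either integrand is integrable,
\begin{equation}\label{eq: reweight}
\E[h(Z)]=\E[\rho(W)h(W)].
\end{equation}
\end{Lemma}

See Section~\ref{pf: reweight} for the proof. In particular, \eqref{eq: PI} does not depend on the version of $Q$.

\subsection{Influence functions}

Let $L_2^0(P)$ be the space of mean-zero, square-integrable functions of $O$. Each of its elements is the score of a submodel of the following kind.

\begin{Definition}[Bounded submodel]\label{def: bounded}
A family of laws $dP_t=\ell_t\,dP$, for $t$ near zero and with $\ell_0=1$, is a bounded submodel with score $s$ if $B^{-1}\leq\ell_t\leq B$ for some constant $B$, and $s_t=(\ell_t-1)/t\to s$ in $L_2(P)$ as $t\to0$.
\end{Definition}

The score itself need not be bounded. Given $s\in L_2^0(P)$, take
\[
\ell_t=1+\tfrac14\{\sin(4ts)-\E[\sin(4ts)]\}\in[\tfrac12,\tfrac32].
\]
Then $s_t\to s$ in $L_2(P)$ by dominated convergence; compare \citet[Example~25.16]{vandervaart1998}. Bounded submodels are differentiable in quadratic mean, since $(\ell_t^{1/2}-1)/t=s_t/(\ell_t^{1/2}+1)\to s/2$ in $L_2(P)$.

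\begin{Theorem}[Influence functions of the endpoints]\label{thm: IF}
Suppose Assumption~\ref{assump: dens} holds and that
\begin{equation}\label{eq: Psi}
\Psi_{l,u}=\rho(W)\{Y-Q(W)\}+Q(Z)\mp D
\end{equation}
belong to $L_2(P)$. Then, for $*\in\{l,u\}$, $\Psi_*-\PI_*$ is an influence function of $\PI_*$. That is, $\E[\Psi_*]=\PI_*$ and
\[
\left.\frac{d}{dt}\PI_*(P_t)\right|_{t=0}=\E[(\Psi_*-\PI_*)\,s]
\]
along (i) every bounded submodel with score $s$, and (ii) every other regular submodel with score $s\in L_2^0(P)$ for which differentiation can be passed through the conditional mean and the outer expectation in \eqref{eq: PI}.
\end{Theorem}

See Section~\ref{pf: IF} for the proof. Splitting $\rho$ into its two terms and $Z$ into its two cases shows that \eqref{eq: Psi} is the function $\psi^{\rm in}+\psi^g_{l,u}$ of \citet{koo2026}. Theorem~\ref{thm: IF} thus contains their Theorem~1.

Part (i) alone establishes the influence function in the sense of \citet[Section~25.3]{vandervaart1998}, relative to the largest possible tangent set $L_2^0(P)$. Part (ii) ensures that no submodel allowed by the original statement is left out, including submodels of a Lipschitz model whose constraint binds. As for an ordinary mean, some restriction on submodels is necessary. Adding $t^{-3}$ to $Y$ with probability $t^4$, independently of $O$, defines a path with score zero along which both endpoints move by $t$.

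\subsection{Estimation and efficiency}

Divide the sample, independently of the data, into a fixed number $K$ of folds with sizes $n_k\to\infty$. Let $\widehat Q_k$ and $\widehat\rho_k=(\widehat r^{\rm in}_k+\widehat r^g_k)\I(\cdot\in\calH)$ be fitted outside fold $k$, and let $\widehat\Psi_{*,k}$ be \eqref{eq: Psi} with these fits in place of $Q$ and $\rho$. Writing $\widehat\E_k$ and $\widehat\Var_k$ for the sample mean and variance within fold $k$, the estimators of \citet{koo2026} are
\[
\widehat\PI_*=\sum_{k=1}^K\frac{n_k}{n}\,\widehat\E_k[\widehat\Psi_{*,k}],\qquad
\widehat\sigma_*^2=\sum_{k=1}^K\frac{n_k}{n}\,\widehat\Var_k(\widehat\Psi_{*,k}).
\]
In the next assumption, expectations and $L_2(P)$ norms treat the fits as fixed.

\begin{Assumption}[Nuisance fits]\label{assump: nuis}
For each $k$ and $*$, (i) $\E|\widehat Q_k(Z)|<\infty$, (ii) $\|\widehat Q_k-Q\|_2\,\|\widehat\rho_k-\rho\|_2=o_p(n^{-1/2})$, and (iii) $\|\widehat\Psi_{*,k}-\Psi_*\|_2=o_p(1)$.
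\end{Assumption}

Assumption~7 of \citet{koo2026} implies these conditions, by the triangle inequality in the case of (ii). It also requires consistency of each nuisance and moments of order $2+\delta$, which we do not use.

\begin{Theorem}[Asymptotic normality]\label{thm: normal}
Under the conditions of Theorem~\ref{thm: IF} and Assumption~\ref{assump: nuis},
\[
\widehat\PI_*=\frac1n\sum_{i=1}^n\Psi_*(O_i)+o_p(n^{-1/2}),\qquad
\widehat\sigma_*^2\overset{p}{\to}\Var(\Psi_*),\qquad *\in\{l,u\}.
\]
Hence $\sqrt n\,(\widehat\PI_l-\PI_l,\ \widehat\PI_u-\PI_u)$ converges in distribution to the centered normal law with the covariance matrix of $(\Psi_l,\Psi_u)$.
\end{Theorem}

See Section~\ref{pf: normal} for the proof. Finally, consider the Lipschitz model, which consists of the laws whose regression has a version satisfying the inequality in Assumption~\ref{assump: causal}(ii). Write $R=Y-Q(W)$.

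\begin{Proposition}[Efficiency]\label{prop: eff}
Suppose Assumption~\ref{assump: causal} and the conditions of Theorem~\ref{thm: IF} hold, and that Assumption~\ref{assump: causal}(ii) remains true with $L(d)-\eta$ in place of $L(d)$ for some $\eta>0$. Suppose also that $\Var(Y\mid W)\geq\sigma^2_{\min}>0$ almost surely and that $\operatorname{ess\,sup}\E[R^2\I(|R|>M)\mid W]\to0$ as $M\to\infty$. Then the tangent space of the Lipschitz model at $P$ is $L_2^0(P)$, and $\Psi_*-\PI_*$ is the efficient influence function in that model.
\end{Proposition}

See Section~\ref{pf: eff} for the proof.

\section{Conclusion and Discussion}

The influence functions of the MTP bounds follow from one reweighting identity, applied under a perturbed law. After Lemma~\ref{lem: reweight}, the proofs of Theorems~\ref{thm: IF} and~\ref{thm: normal} make no use of the policy, the region, or the anchors. They apply to any fixed function $Z$ of $W$ whose law is absolutely continuous with respect to that of $W$, provided that \eqref{eq: Psi} is square integrable. Anchor maps that are not piecewise one-to-one are therefore allowed whenever the anchors have a density.

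As in the original theorems, the existence of that density and the square integrability of \eqref{eq: Psi} are hypotheses, to be checked for the chosen anchor map. The geometry of the interior-displaced projection and the bootstrap over displacement levels are separate results of \citet{koo2026}, which we have neither used nor reproved.

\bigskip
\begin{center}
{\bf\Large Supplementary Material}
\end{center}
\appendix

\section{Proofs}\label{sec: proofs}

Sections~\ref{pf: reweight} and~\ref{pf: IF} contain the whole proof of the main theorem.

\subsection{Proof of Lemma~\ref{lem: reweight}}\label{pf: reweight}

\begin{proof}
On each cell, the inverse of $\bbmd(\cdot,x)$ is locally Lipschitz and so maps Lebesgue-null sets to Lebesgue-null sets. Since $A$ has a density given $X=x$, the conditional law of $\Ad$ gives no mass to such sets. The Radon--Nikodym theorem, applied to the joint law of $(\Ad,X)$, supplies $f^{\bbmd}$.

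Take densities with respect to Lebesgue measure in the continuous coordinates and counting measure in $d$, and let $f_X$ be that of $X$. Then $W$ has density $f(a\mid x)f_X(x)=f(c\mid d)\,\prob(X_D=d)$, and $Z$ has density
\[
\left\{f^{\bbmd}(a\mid x)f_X(x)+f^g(c\mid d)\,\prob(X_D=d)\right\}\I(w\in\calH).
\]
The first density is positive almost everywhere on $\calH$, so the second equals $\rho$ times the first almost everywhere.
\end{proof}

\subsection{Proof of Theorem~\ref{thm: IF}}\label{pf: IF}

\begin{proof}
Fix an endpoint and drop its subscript. Functions written without an argument are evaluated at $W$. With $R=Y-Q$ and $F=Q(Z)\mp D$, we have $\Psi=F+\rho R$. Since $F$ is a function of $W$ and $\E[R\mid W]=0$, it follows that $F=\E[\Psi\mid W]$. Thus $F$ and $\rho R$ lie in $L_2(P)$, and $\E[\Psi]=\PI(P)$. Scores have mean zero, so it remains to show that the derivative is $\E[\Psi s]$.

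\medskip\noindent\textbf{The ratio under $P_t$.}
Take a bounded submodel, with expectation $\E_t$ and regression $Q_t$. Let $m_t(w)=\E[\ell_t\mid W=w]$ and $\tilde m_t(w)=\E[\ell_t\mid Z=w]$, choosing versions with values in $[B^{-1},B]$. Under $P_t$, the laws of $W$ and $Z$ have densities $m_t$ and, by \eqref{eq: reweight}, $\rho\tilde m_t$ with respect to the law of $W$ under $P$. Hence \eqref{eq: reweight} holds under $P_t$ with the ratio
\[
\rho_t=\rho\,\tilde m_t/m_t\leq B^2\rho .
\]

\medskip\noindent\textbf{The secant identity.}
Put $\Psi_t=F+\rho_tR$. Both summands are square integrable under $P$ and under $P_t$. Since $\E[R\mid W]=0$ and $\E_t[R\mid W]=Q_t-Q$,
\begin{align*}
\E[\Psi_t]&=\E[F]=\PI(P),\\
\E_t[\Psi_t]&=\E_t[F]+\E_t[\rho_t(Q_t-Q)]=\E_t[F]+\E_t[Q_t(Z)-Q(Z)]=\PI(P_t).
\end{align*}
Subtracting gives $\{\PI(P_t)-\PI(P)\}/t=\E[\Psi_ts_t]$, which is \eqref{eq: secant}.

\medskip\noindent\textbf{The limit.}
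By Jensen's inequality, both $\E|m_t-1|$ and $\E|\rho\tilde m_t-\rho|=\E|\tilde m_t(Z)-1|$ are at most $\E|\ell_t-1|$, which tends to zero. So $\rho_t\to\rho$ in probability. As $|\rho_tR|\leq B^2|\rho R|$, dominated convergence gives $\Psi_t\to\Psi$ in $L_2(P)$. Therefore $\E[\Psi_ts_t]\to\E[\Psi s]$, which proves (i).

\medskip\noindent\textbf{Other submodels.}
In (ii), the assumed interchange gives the derivative as $\E[Fs]+\E[\dot Q(Z)]$, where $\dot Q=\E[Y\{s-\E(s\mid W)\}\mid W]=\E[Rs\mid W]$ on $\{\rho>0\}$. Since $\rho Rs$ is integrable, \eqref{eq: reweight} turns the second term into $\E[\rho Rs]$, and the sum is $\E[\Psi s]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm: normal}}\label{pf: normal}

\begin{proof}
Fix $k$ and condition on the observations outside fold $k$. With $\Delta=\widehat Q_k-Q$, the error $U=\widehat\Psi_{*,k}-\Psi_*$ is, for both endpoints,
\[
U=(\widehat\rho_k-\rho)R+\{\Delta(Z)-\rho\Delta\}-(\widehat\rho_k-\rho)\Delta .
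\]
We work on the event, of probability tending to one, on which the quantities in Assumption~\ref{assump: nuis}(ii) and (iii) are finite. The first term has conditional mean zero given $W$. The second has mean zero by \eqref{eq: reweight}, because $\widehat Q_k(Z)$ and $Q(Z)=\E[\Psi_l+\Psi_u\mid W]/2$ are integrable. Applying the Cauchy--Schwarz inequality to the third gives $\E[U]=o_p(n^{-1/2})$. Since the observations in fold $k$ are independent of the fits,
\[
\E\left[n_k(\widehat\E_k[U])^2+\widehat\E_k[U^2]\right]\leq n_k(\E[U])^2+2\|U\|_2^2=o_p(1).
\]
By the conditional Markov inequality, $n_k^{1/2}\,\widehat\E_k[U]$ and $\widehat\E_k[U^2]$ are $o_p(1)$ unconditionally.

Summing the first bound over the $K$ folds gives the expansion of $\widehat\PI_*$, and the bivariate central limit theorem gives the normal limit. The sample standard deviation is a seminorm, so the second bound gives
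\[
\left|\widehat\Var_k(\widehat\Psi_{*,k})^{1/2}-\widehat\Var_k(\Psi_*)^{1/2}\right|\leq\left(2\,\widehat\E_k[U^2]\right)^{1/2}=o_p(1).
\]
The law of large numbers for $\widehat\Var_k(\Psi_*)$ completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop: eff}}\label{pf: eff}

\begin{proof}
Choose $M$ with $\E[R^2\I(|R|>M)\mid W]\leq\sigma^2_{\min}/2$ almost surely, and put $R_M=R\,\I(|R|\leq M)$. Then $\E[R^2\mid W]$ is bounded and $\E[R_M^2\mid W]\geq\sigma^2_{\min}/2$. Hence
\[
\xi=\frac{R_M-\E[R_M\mid W]}{\E[R_M^2\mid W]}
\]
is bounded, with $\E[\xi\mid W]=0$ and $\E[R\xi\mid W]=1$.

For bounded $s\in L_2^0(P)$, the bounded submodel $(1+ts)\,dP$ has regression $\mu+t\,\E[Rs\mid W]/(1+t\,\E[s\mid W])$. It stays in the Lipschitz model for small $|t|$ in two cases:
\begin{itemize}
\item[(a)] $s=h(W)\xi$, where $h$ is bounded, Lipschitz in $c$, and zero outside one stratum. The regression is $\mu+th$, which the margin $\eta$ allows.
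\item[(b)] $s=b-\E[Rb\mid W]\,\xi$, where $b\in L_2^0(P)$ is bounded. The regression is $\mu$.
\end{itemize}
Let $\varphi\in L_2^0(P)$ be orthogonal to all these scores. Bounded Lipschitz functions determine finite signed measures on $\mathbb R^p$, so (a) gives $\E[\varphi\xi\mid W]=0$. Then (b) gives $\E[\varphi b]=0$ for every bounded $b\in L_2^0(P)$, and so $\varphi=0$. The tangent space is therefore $L_2^0(P)$. It contains the influence function $\Psi_*-\PI_*$, which is thus the efficient one.
\end{proof}

\begin{thebibliography}{}

\bibitem[Balkus et~al., 2026]{balkus2026}
Balkus, S.~V., Testa, C., and Hejazi, N.~S. (2026).
\newblock A Riesz representer perspective on targeted learning.
\newblock arXiv:2604.21721.

\bibitem[Chen et~al., 2026]{chen2026}
Chen, Y., Kennedy, E.~H., and Balakrishnan, S. (2026).
\newblock On the equivalence between Neyman orthogonality and pathwise differentiability.
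\newblock arXiv:2603.15817.

\bibitem[Chernozhukov et~al., 2018]{chernozhukov2018}
Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018).
\newblock Double/debiased machine learning for treatment and structural parameters.
\newblock {\em Econom. J.}, 21(1):C1--C68.

\bibitem[D{\'\i}az and van~der Laan, 2012]{diaz2012}
D{\'\i}az, I. and van~der Laan, M. (2012).
\newblock Population intervention causal effects based on stochastic interventions.
\newblock {\em Biometrics}, 68(2):541--549.

\bibitem[D{\'\i}az et~al., 2023]{diaz2023}
D{\'\i}az, I., Williams, N., Hoffman, K.~L., and Schenck, E.~J. (2023).
\newblock Nonparametric causal effects based on longitudinal modified treatment policies.
\newblock {\em J. Amer. Statist. Assoc.}, 118(542):846--857.

\bibitem[Haneuse and Rotnitzky, 2013]{haneuse2013}
Haneuse, S. and Rotnitzky, A. (2013).
\newblock Estimation of the effect of interventions that modify the received treatment.
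\newblock {\em Stat. Med.}, 32(30):5260--5277.

\bibitem[Hirshberg and Wager, 2021]{hirshberg2021}
Hirshberg, D.~A. and Wager, S. (2021).
\newblock Augmented minimax linear estimation.
\newblock {\em Ann. Statist.}, 49(6):3206--3227.

\bibitem[Kennedy, 2024]{kennedy2024}
Kennedy, E.~H. (2024).
\newblock Semiparametric doubly robust targeted double machine learning: A review.
\newblock In {\em Handbook of Statistical Methods for Precision Medicine}, pages 207--236.

\bibitem[Koo et~al., 2026]{koo2026}
Koo, T., Stuart, E.~A., Rudolph, K.~E., and Miles, C.~H. (2026).
\newblock Causal effects of modified treatment policies under positivity violations: Partial identification and inference.
\newblock arXiv:2608.23971.

\bibitem[Newey, 1994]{newey1994}
Newey, W.~K. (1994).
\newblock The asymptotic variance of semiparametric estimators.
\newblock {\em Econometrica}, 62(6):1349--1382.

\bibitem[Rotnitzky et~al., 2021]{rotnitzky2021}
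Rotnitzky, A., Smucler, E., and Robins, J.~M. (2021).
\newblock Characterization of parameters with a mixed bias property.
\newblock {\em Biometrika}, 108(1):231--238. Results are numbered as in arXiv:1904.03725.

\bibitem[van~der Laan et~al., 2024]{vanderlaan2024}
van~der Laan, L., Luedtke, A., and Carone, M. (2024).
\newblock Doubly robust inference via calibration.
\newblock arXiv:2411.02771.

\bibitem[van~der Vaart, 1998]{vandervaart1998}
van~der Vaart, A.~W. (1998).
\newblock {\em Asymptotic Statistics}.
\newblock Cambridge University Press.

\end{thebibliography}
\end{document}
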